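\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\DY}{\Delta Y}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Rates for Semiparametric Difference-in-Differences\\ with Many Treatment Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much smoothness semiparametric difference-in-differences (DID)
needs when $J$ treatment levels, with $n$ units each, share one untreated group of
$n_0\ge n$ units. Outcomes are bounded, the $d$ control variables have densities bounded
above and below on a cube, and $J$ and $n_0$ grow at most polynomially in $n$. Suppose that
the treatment odds and the untreated trend have H\"older smoothness $m<d/4$, and that the
density of the controls in the untreated group has smoothness above $d/2-m$. I show that the
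minimax root mean squared error, averaged over levels, is of exact order
$n^{-1/2}+(nN)^{-2m/(4m+d)}$, where $N=n_0+nJ$. For one prescribed level, and for estimators
that handle the levels one at a time, $N$ is replaced by $n_0$. Units treated at other levels
are therefore worth as much as untreated units, although their distribution does not involve
the trend. When $N\gg n^{d/(4m)}$, a spectral estimator is $\sqrt n$-consistent and, if the
variances are bounded away from zero, asymptotically normal at all but a vanishing fraction
of the levels. This holds for every $m>0$. I also find the exact rate under unequal
smoothness, and show that the threshold on the untreated density cannot be lowered when
$n_0=n$.
\end{abstract}

\section{Introduction}

Many policies come in several doses or variants, each of which is compared with the same
untreated group. Abadie (2005) showed that conditional parallel trends identify the average
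treatment effect on the treated (ATT) of every level. Chang (2018) derived Neyman-orthogonal
scores for semiparametric DID, including one for this multilevel design. His theory asks for
first-stage errors smaller than the inverse fourth root of the sample size. With kernel
estimators, $d$ control variables and nuisance functions of smoothness $m$, his bandwidth
conditions can be met only if $m>d/2$.

For a single effect, it is known how far this can be improved. Higher-order corrections
reach the parametric rate when $m\ge d/4$. Below that threshold, no estimator based on $n$
observations converges faster than $n^{-4m/(4m+d)}$, and this rate is attained when a
weighted density of the controls is smooth enough (Robins et al., 2008, 2009, 2017). It is
tempting to conclude that $d/4$ is also the limit for a multilevel treatment, which appears
to consist of $J$ copies of the binary problem.

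This paper shows that the conclusion is wrong when accuracy is averaged over the levels. Let
each level have $n$ units, let the untreated group have $n_0\ge n$ units, and put
$N=n_0+nJ$. Under the boundedness and growth conditions of Section 2, suppose that $m<d/4$
and that the density of the controls among the untreated has smoothness above $d/2-m$. The
minimax rates are then as follows, with no logarithmic gap.
\begin{center}
\begin{tabular}{l|c}
Problem & Minimax rate\\ \hline
One prescribed level, any estimator & $n^{-1/2}+(nn_0)^{-2m/(4m+d)}$\\
Average over levels, level-by-level estimators & $n^{-1/2}+(nn_0)^{-2m/(4m+d)}$\\
Average over levels, any estimator & $n^{-1/2}+(nN)^{-2m/(4m+d)}$
\end{tabular}
\end{center}
The first two rows are the classical rate, adapted to unequal groups. The third row is the
main contribution. With groups of equal size, it says that the parametric rate is attainable
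exactly when $J\gtrsim n^{d/(4m)-1}$. For example, with $m=2$ and $d=10$, a single ATT cannot
be estimated faster than $n^{-4/9}$, while $J=n^{1/4}$ effects can be estimated jointly at
the rate $n^{-1/2}$. The effects are not assumed to be similar, ordered or sparse, and the
propensity scores of different levels are not assumed to be related.

The gain comes from the shared trend. Fine-scale confounding is large at a level only if the
fine-scale variation of its propensity score is aligned with that of the trend. If this
happens at many levels, their propensity scores must be aligned with one another. That
alignment can be detected from the control variables of the treated units alone. The new
estimator finds it by a spectral method, one resolution at a time, and removes the noise in
all other directions.

The second contribution concerns inference. Once the second term of the rate is negligible,
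the new estimator is equivalent, on average over levels, to the estimator that uses Chang's
score with the true nuisance functions. The usual confidence intervals are then valid at all
but a vanishing fraction of the levels. I also show that two restrictions are needed. The gain
is not available at a level chosen in advance. With groups of equal size, no number of levels
restores the parametric rate if the untreated density has smoothness below $d/2-m$.

The arguments draw on several literatures. Second-order estimators and lower bounds based on
random bumps come from Bickel and Ritov (1988), Birg\'e and Massart (1995), and Robins et
al.\ (2008, 2009). Undersmoothing nuisance estimators on separate subsamples follows Newey
and Robins (2018); see also McGrath and Mukherjee (2022) and McClean et al.\ (2024). These
papers study one functional. That unrelated parameters can be estimated better jointly is the
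insight of Stein (1956); here the gain appears in the worst-case rate. Spectral estimation
from a Gram matrix in very high dimension is studied by Cai and Zhang (2018) and Ndaoud
(2022), and a theorem of Brailovskaya and van Handel (2024) lets me avoid logarithmic losses.
Kramer, Kennedy and Opper (2026) also give minimax rates for many treatment levels. They
exploit sparsity across treatments, which is not assumed here.

\textbf{Plan of the paper.} Section 2 sets out the model. Section 3 introduces the estimator
and states the results. Section 4 concludes, and the appendix contains the proofs.

\section{The Multilevel DID Model}

Let $W\in\{0,1,\dots,J\}$ be the level of treatment, with $W=0$ for the untreated. Let
$Y^w(t)$ be the potential outcome in period $t\in\{0,1\}$. Nobody is treated in period $0$.
For each unit one observes $W$, the controls $X\in[0,1]^d$, and $\DY=Y(1)-Y(0)$. I condition
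on the group sizes, so the data are independent random samples $I_0,I_1,\dots,I_J$ from the
groups, with $|I_0|=n_0$ and $|I_w|=n$ for $w\ge1$. The parameter of interest is
$\theta=(\theta_1,\dots,\theta_J)'$, where
\[
\theta_w=E[Y^w(1)-Y^0(1)\mid W=w].
\]
Let $f_w$ be the density of $X$ in group $w$, and define
\[
\ell(x)=E[\DY\mid X=x,W=0],\qquad \omega_w(x)=f_w(x)/f_0(x).
\]
Up to a constant factor, $\omega_w$ is the odds $P(W=w\mid X)/P(W=0\mid X)$.

Write $\mathcal H(t,R)$ for the H\"older ball of smoothness $t$ on $[0,1]^d$. Its members
have partial derivatives of orders $0,\dots,\lceil t\rceil-1$ bounded by $R$, and those of
the highest order are H\"older continuous with exponent $t-\lceil t\rceil+1$ and constant
$R$. Fix $\alpha,\beta,\nu>0$, $\kappa\in(0,1/2]$, $R\ge2$ and $C_0\ge1$.

\begin{description}
\item[Assumption 2.1.] \emph{$E[Y^0(1)-Y^0(0)\mid X,W=w]=\ell(X)$ for every $w$.}
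\item[Assumption 2.2.] \emph{$|\DY|\le1$ and $\kappa\le f_w\le1/\kappa$ for $w\ge0$. Also,
$\omega_w\in\mathcal H(\alpha,R)$ for $w\ge1$, $\ell\in\mathcal H(\beta,R)$, and
$f_0\in\mathcal H(\nu,R)$.}
\item[Assumption 2.3.] \emph{$n\le n_0\le n^{C_0}$, $1\le J\le n^{C_0}$, and
$\alpha+\beta<d/2$.}
\item[Assumption 2.4.] \emph{$\nu+\beta>d/2$.}
\end{description}

Assumption 2.1 is maintained throughout. It does not restrict the observed data, and it gives
\[
\theta_w=E[\DY\mid W=w]-\int \ell f_w .\tag{2.1}
\]
Let $\mathcal P$ be the set of laws satisfying Assumption 2.2. The last part of Assumption
2.3 places the model below the classical threshold. Assumption 2.4 then makes $f_0$ smoother
than the odds. It suits designs in which the comparison group is a broad population and
selection into each level follows an irregular rule. The density $f_0$ is unknown.

If the true nuisance functions are inserted in the multilevel score of Chang (2018), the
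resulting estimator has error
\[
\bar\psi_w=\frac1n\sum_{i\in I_w}\bigl(\DY_i-\ell(X_i)-\theta_w\bigr)
-\frac1{n_0}\sum_{i\in I_0}\omega_w(X_i)\bigl(\DY_i-\ell(X_i)\bigr).\tag{2.2}
\]
This is the benchmark. Its variance is $\Sigma_w/n$, where
\[
\Sigma_w=\mathrm{Var}\bigl(\DY-\ell(X)\mid W=w\bigr)
+\frac n{n_0}E\bigl[\omega_w(X)^2(\DY-\ell(X))^2\mid W=0\bigr].
\]

I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2([0,1]^d)$. The risk of an estimator $\hat\theta$ is $\|\hat\theta-\theta\|_J$, where
\[
\|Z\|_J=\Bigl(\frac1J\sum_{w=1}^JE Z_w^2\Bigr)^{1/2}.
\]
The constants $c,C>0$ depend only on $(d,\alpha,\beta,\nu,\kappa,R,C_0)$. Inequalities are
stated for $n$ larger than such a constant. Limits are taken as $n\to\infty$ and are uniform
over $\mathcal P$.

\section{The Spectral DID Estimator}

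\subsection{The Algorithm}

Put $a=\alpha/d$, $b=\beta/d$ and $\gamma=a+b$. Three resolutions govern the problem:
\[
k_0=(nn_0)^{\frac1{1+2\gamma}},\qquad
k_1=(nn_0J)^{\frac1{1+2\gamma}},\qquad
k_2=(n^2J)^{\frac1{1+4a}}.
\]
Here resolution $k$ refers to a partition of the unit cube into $k$ equal cubes. Up to
resolution $k_0$, one level can be usefully compared with the untreated group. Up to $k_1$,
all levels together can be compared with it. Up to $k_2$, one level can be compared with the
other levels. Since $k_0\le k_1$, the median of the three numbers is
\[
k_*=\min\{k_1,\max(k_0,k_2)\},\qquad\text{and I set}\qquad \rho=k_*^{-\gamma}.\tag{3.1}
\]
Let $k_-=k_*$ if $k_*=k_0$, and let $k_-=\max(n/\log n,\;k_*/J)$ otherwise.

For $k\in\{1,2^d,2^{2d},\dots\}$, let $\mathcal V_k$ be the space of functions that are
polynomials of degree at most $\lceil\max(\alpha,\beta,\nu)\rceil$ on each of the $k$ dyadic
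cubes. Let $\Pi_k$ be the $L^2$ projection onto $\mathcal V_k$. Let the vector $\phi_k$ list
an orthonormal basis of the orthogonal complement of $\mathcal V_{k/2^d}$ in $\mathcal V_k$,
with $\phi_1$ a basis of $\mathcal V_1$. Define $\lambda_k=\int\phi_k\ell$, and let
$\Omega_k$ be the matrix with rows $\int\phi_k'f_w$, $w=1,\dots,J$. By Parseval's identity,
\[
\Bigl(\int\ell f_w\Bigr)_{w=1}^J=\sum_k\Omega_k\lambda_k .\tag{3.2}
\]
The untreated group enters only through the estimator in the next lemma, which is constructed
in the appendix.

\begin{description}
\item[Lemma 1.] \emph{Under Assumptions 2.2--2.4, one can compute from the untreated group a
linear functional $\hat F$ such that, uniformly over bounded functions $h$,
\[
E\Bigl(\hat F(h)-\int h\ell-\frac1{n_0}\sum_{i\in I_0}
\frac{h(X_i)}{f_0(X_i)}\bigl(\DY_i-\ell(X_i)\bigr)\Bigr)^2=o(1)\,\frac{\|h\|_2^2}{n_0}.
\]
In particular, $E(\hat F(h)-\int h\ell)^2\le C\|h\|_2^2/n_0$.}
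\end{description}

\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item \emph{For each $k\le k_*$, compute $\hat\lambda_k=\hat F(\phi_k)$.}
\item \emph{For $k\le k_-$, let row $w$ of $\hat\Omega_k$ be the average of $\phi_k(X_i)'$
over $I_w$. Set $\hat\mu_k=\hat\Omega_k\hat\lambda_k$.}
\item \emph{Take three disjoint subsamples of size $\lfloor n/3\rfloor$ from each treated
group. For $k_-<k\le k_*$, let $\hat\Omega_{k1},\hat\Omega_{k2},\hat\Omega_{k3}$ be the
corresponding estimates of $\Omega_k$, and form the $J\times J$ matrix
\[
\hat G_k=\tfrac12\bigl(\hat\Omega_{k1}\hat\Omega_{k2}'+\hat\Omega_{k2}\hat\Omega_{k1}'\bigr).
\]
Let $\hat H_k$ project onto the eigenvectors of $\hat G_k$ whose eigenvalues exceed
\[
t_k=C_*\frac{\sqrt{Jk}+J}{n}+k^{b-a}\sqrt{\frac{Jk}{nn_0}},
\]
where $C_*$ is a sufficiently large constant. Set
$\hat\mu_k=\hat H_k\hat\Omega_{k3}\hat\lambda_k$.}
\item \emph{Report
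$\tilde\theta_w=n^{-1}\sum_{i\in I_w}\DY_i-\sum_{k\le k_*}(\hat\mu_k)_w$.}
\end{enumerate}

Without the projections $\hat H_k$, this is a second-order estimator applied to each level.
The algorithm runs in polynomial time, and its tuning uses the constants of the model. The
estimate for one level uses the controls of the other levels but none of their outcomes.

\subsection{Theoretical Properties}

\subsubsection{The Minimax Rate}

\begin{description}
\item[Theorem 1 (Lower Bound).] \emph{Under Assumption 2.3, every estimator satisfies
\[
\sup_{P\in\mathcal P}\|\hat\theta-\theta\|_J\ge c\,(n^{-1/2}+\rho).
\]
This remains true if $f_0$ is known to be uniform.}

\item[Theorem 2 (Upper Bound).] \emph{Under Assumptions 2.3 and 2.4, the estimator of
Algorithm 1 satisfies
\[
\sup_{P\in\mathcal P}\|\tilde\theta-\theta\|_J\le C\,(n^{-1/2}+\rho).
\]}
\end{description}

If $\alpha=\beta=m$, the three resolutions have the same exponent and $k_2\le k_1$. Hence
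$k_*=(n\max(n_0,nJ))^{d/(4m+d)}$, which gives the rate stated in the introduction.

\begin{description}
\item[Corollary 1.] \emph{Under Assumptions 2.3 and 2.4 with $\alpha=\beta=m$, the minimax
risk is of order $n^{-1/2}+(nN)^{-2m/(4m+d)}$, where $N=n_0+nJ$. It is $O(n^{-1/2})$ if and
only if $n^{d/(4m)}=O(N)$.}
\end{description}

For a single effect, the rate depends on $\alpha$ and $\beta$ only through their sum. With
many levels this is no longer so. Take $n_0=n$. If $\alpha\le\beta$, then $k_*=k_1$, and
$\rho$ falls as soon as $J$ grows. If $\alpha>\beta$, then $k_*=\max(k_0,k_2)$, and additional
levels do not improve the rate until
\[
J\asymp n^{4(\alpha-\beta)/(d+2\alpha+2\beta)}.
\]
Smoother odds cause less confounding, but their alignment across levels is also harder to
detect. Now take $n_0=nJ$, so that half of the sample is untreated. Then $k_*$ exceeds $k_0$
only if $\alpha<\beta$.

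\subsubsection{Asymptotic Distribution}

Partition $[0,1]^d$ into equal cubes whose number is of order $\sqrt n$. On each cube,
estimate $\ell$ by the untreated mean of $\DY$, and estimate $\omega_w$ by the ratio of the
sample frequencies in groups $w$ and $0$. Use zero if the cube has no untreated unit. Let
$\hat\Sigma_w$ be the sample analogue of $\Sigma_w$ based on these estimates.

\begin{description}
\item[Theorem 3.] \emph{Suppose that Assumptions 2.2--2.4 hold and $\sqrt n\,\rho\to0$. Then
\[
\sqrt n\,\|\tilde\theta-\theta-\bar\psi\|_J\to0 .
\]
If also $\min_w\Sigma_w$ is bounded away from zero, then, with $\Phi$ the standard normal
distribution function,
\[
\frac1J\sum_{w=1}^J\sup_z\Bigl|P\Bigl(\sqrt n\,(\tilde\theta_w-\theta_w)\le
z\,\hat\Sigma_w^{1/2}\Bigr)-\Phi(z)\Bigr|\to0 .
\]}
\end{description}

By Markov's inequality, the intervals $\tilde\theta_w\pm1.96(\hat\Sigma_w/n)^{1/2}$ have
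coverage tending to $95\%$, uniformly over a set of $(1-o(1))J$ levels. This set depends on
$P$. When $\alpha=\beta=m$, the condition on $\rho$ reads $N/n^{d/(4m)}\to\infty$. For any
$m>0$ it is met with polynomially many levels.

\subsubsection{Limits of the Improvement}

Call an estimator \emph{level-by-level} if each $\hat\theta_w$ uses only groups $0$ and $w$.

\begin{description}
\item[Theorem 4.] \emph{Suppose that Assumption 2.3 holds.}

\emph{(i) Under Assumption 2.4, for each $w$,
\[
\inf_{\hat\theta_w}\sup_{P\in\mathcal P}\bigl(E(\hat\theta_w-\theta_w)^2\bigr)^{1/2}
\asymp n^{-1/2}+k_0^{-\gamma},
\]
where $\hat\theta_w$ may use all groups. The minimax value of $\|\hat\theta-\theta\|_J$ over
level-by-level estimators has the same order.}

\emph{(ii) If instead $\nu+\beta<d/2$, put
$\bar\gamma=(\max(\nu,\alpha)+\beta)/d<1/2$. Then every estimator satisfies
\[
\sup_{P\in\mathcal P}\|\hat\theta-\theta\|_J\ge c\,n_0^{-2\bar\gamma/(1+2\bar\gamma)},
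\]
even if the distributions of all treated groups are known.}
\end{description}

Part (i) shows that exceptional levels cannot be avoided when $\sqrt n\,k_0^{-\gamma}\to\infty$,
and that the gain requires combining the levels. When $n_0=n$, the bound in part (ii) is of
larger order than $n^{-1/2}$, however large $J$ is. The threshold in Assumption 2.4 therefore
cannot be lowered.

\section{Conclusion}

For a multilevel treatment with a sufficiently smooth untreated density, the average
accuracy of DID is determined by the median of three resolutions. With enough levels, the
conclusions that orthogonal scores deliver for smoothness above $d/2$ extend to arbitrarily
low smoothness of the odds and the trend, at almost all levels. I have not addressed
adaptation to unknown smoothness or finite-sample performance. The exact rate when
$\nu+\beta\le d/2$ is also left open.

\section*{References}
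{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{Review
of Economic Studies}, 72, 1--19.
\item Bickel, P. J., \& Ritov, Y. (1988). Estimating integrated squared density derivatives:
Sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.
\item Birg\'e, L., \& Massart, P. (1995). Estimation of integral functionals of a density.
\emph{Annals of Statistics}, 23, 11--29.
\item Brailovskaya, T., \& van Handel, R. (2024). Universality and sharp matrix concentration
inequalities. \emph{Geometric and Functional Analysis}, 34, 1734--1838.
\item Cai, T. T., \& Zhang, A. (2018). Rate-optimal perturbation bounds for singular
subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics}, 46,
60--89.
\item Chang, N.-C. (2018). Semiparametric difference-in-differences with potentially many
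control variables. arXiv:1812.10846.
\item Kramer, P., Kennedy, E. H., \& Opper, I. M. (2026). Causal inference with
high-dimensional treatments. arXiv:2602.21423.
\item McClean, A., Balakrishnan, S., Kennedy, E. H., \& Wasserman, L. (2024). Double
cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.
\item McGrath, S., \& Mukherjee, R. (2022). Nuisance function tuning and sample splitting for
optimally estimating a doubly robust functional. arXiv:2212.14857.
\item Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model.
\emph{Annals of Statistics}, 50, 2096--2126.
\item Newey, W. K., \& Robins, J. M. (2018). Cross-fitting and fast remainder rates for
semiparametric estimation. arXiv:1801.09138.
\item Robins, J., Li, L., Tchetgen Tchetgen, E., \& van der Vaart, A. (2008). Higher order
influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and
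Statistics: Essays in Honor of David A. Freedman}, 335--421.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., \& van der Vaart, A. (2009). Semiparametric
minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\item Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., \& van der Vaart, A. (2017).
Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of
Statistics}, 45, 1951--1987.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate
normal distribution. \emph{Proceedings of the Third Berkeley Symposium}, 1, 197--206.
\end{list}}

\begin{center}{\LARGE APPENDIX}\\[1ex]\textbf{\Large PROOFS}\end{center}

I use the following standard properties of piecewise polynomials. The dimension of
$\mathcal V_k$ is at most $Ck$. The kernel of $\Pi_k$ is bounded by $Ck$ and vanishes unless
its two arguments lie in the same cube. Hence $|\phi_k(x)'\phi_k(y)|\le Ck$, and this product
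vanishes unless $x$ and $y$ lie in the same cube at resolution $k/2^d$. Finally,
$\|h-\Pi_kh\|_\infty\le Ck^{-t/d}$ for $h\in\mathcal H(t,C)$ and $t\in\{\alpha,\beta,\nu\}$.

Under Assumptions 2.3 and 2.4 we have $\nu>\alpha$, so
$f_w=\omega_wf_0\in\mathcal H(\alpha,C)$. Consequently,
\[
|\lambda_k|\le Ck^{-b},\qquad\text{and each row of $\Omega_k$ has norm at most }Ck^{-a}.
\tag{A.1}
\]

\subsection*{Proof of Lemma 1}

Choose $\epsilon>0$ with $(1-\epsilon)(\nu+\beta)/d>1/2$, a resolution
$k\asymp n_0^{1-\epsilon}$, and a fixed integer $T\ge1/\epsilon$. Split $I_0$ into two folds
of nearly equal size. For each fold, divide the other fold into $T+2$ blocks of nearly equal
size. Steps 1 and 2 use these blocks to construct independent estimators of $\ell$ and
$1/f_0$.

\emph{Step 1.} Let $\mathcal E$ be the event that, on the first block, the sample Gram matrix
of an orthonormal basis of $\mathcal V_k$ has all eigenvalues in $[\kappa/2,2/\kappa]$. With a
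basis adapted to the cubes, this matrix is block diagonal with blocks of fixed size.
Bernstein's inequality and a union bound therefore give $P(\mathcal E^c)\le C/n_0$.

On $\mathcal E$, let $\hat\ell$ be the least squares fit of $\DY$ on $\mathcal V_k$, and let
$B$ be its bias conditional on the controls. On $\mathcal E^c$, set $\hat\ell=B=0$. Write
$\hat\ell-\ell=B+Z$. Then
\[
\|B\|_\infty\le Ck^{-b},\qquad E\langle h,Z\rangle^2\le C\|h\|_2^2/n_0,\qquad
\sup_xEZ(x)^2\le Ck/n_0 .\tag{A.2}
\]
For the first bound, note that on $\mathcal E$ each cube contains a fraction at most $C/k$ of
the block. The least squares fit to $\ell-\Pi_k\ell$ thus has squared empirical norm at most
$Ck^{-2b-1}$ on each cube. The same bound holds for its squared $L^2$ norm there, so its
supremum is at most $Ck^{-b}$. The other two bounds hold because, on $\mathcal E$, the
coefficients have conditional covariance at most $(C/n_0)I$, while $|Z|\le1$ on
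$\mathcal E^c$.

\emph{Step 2.} From the other blocks, compute independent projection density estimators
$\hat f^{(0)},\dots,\hat f^{(T)}\in\mathcal V_k$. Each has mean $\bar f=\Pi_kf_0$, which takes
values in $[\kappa/2,2/\kappa]$. By Rosenthal's inequality,
$\sup_xE|\hat f^{(t)}(x)-\bar f(x)|^p\le C_p(k/n_0)^{p/2}$ for each fixed $p\ge2$. Let $1/q_0$
be $\hat f^{(0)}$ truncated to $[\kappa/2,2/\kappa]$, and define
\[
q_t=q_{t-1}+q_0\bigl(1-\hat f^{(t)}q_{t-1}\bigr),\qquad \hat q=q_T .
\]
By induction, each $q_t(x)$ has bounded moments of every fixed order, and
\[
\hat q-\frac1{\bar f}=(1-q_0\bar f)^T\Bigl(q_0-\frac1{\bar f}\Bigr)
-\sum_{t=1}^T(1-q_0\bar f)^{T-t}q_0q_{t-1}\bigl(\hat f^{(t)}-\bar f\bigr).
\]
The first term is bounded by $C|\hat f^{(0)}-\bar f|^{T+1}$, so its second moment is at most
$C/n_0$ at each $x$. In the $t$-th summand, the multiplier of $\hat f^{(t)}-\bar f$ is
independent of $\hat f^{(t)}$ and has bounded second moment at each $x$. For fixed $g$, the
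variable $\langle g,\hat f^{(t)}-\bar f\rangle$ is a centered average of $\Pi_kg(X_i)$, with
variance at most $C\|g\|_2^2/n_0$. Hence $f_0\hat q-1=\tilde B+\tilde Z$, where
$\tilde B=f_0/\bar f-1$ and
\[
\|\tilde B\|_\infty\le Ck^{-\nu/d},\qquad
E\langle h,\tilde Z\rangle^2\le C\|h\|_2^2/n_0,\qquad
\sup_xE\tilde Z(x)^2\le Ck/n_0 .\tag{A.3}
\]

\emph{Step 3.} For the held-out fold $I$, set
\[
\hat F_I(h)=\int h\hat\ell+\frac1{|I|}\sum_{i\in I}h(X_i)\hat q(X_i)
\bigl(\DY_i-\hat\ell(X_i)\bigr).
\]
Let $\hat F$ be the average of the two $\hat F_I$, weighted by fold size. Subtract from
$\hat F_I(h)$ both $\int h\ell$ and the fold average of $(h/f_0)(\DY-\ell)$. Given the other
fold, the difference has variance at most
\[
\frac C{n_0}\int h^2\bigl\{(\hat q-1/f_0)^2+\hat q^2(\hat\ell-\ell)^2\bigr\}.
\]
Its expectation is $o(1)\|h\|_2^2/n_0$ by (A.2), (A.3) and the independence of $\hat q$ and
$\hat\ell$. The conditional mean of the difference is
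\[
-\int h(\hat\ell-\ell)(f_0\hat q-1)
=-\langle h,B\tilde B\rangle-\langle hB,\tilde Z\rangle
-\langle h(\tilde B+\tilde Z),Z\rangle .
\]
By the same facts, its second moment is at most
\[
C\|h\|_2^2\Bigl\{k^{-2(\nu+\beta)/d}+\frac{k^{-2b}+k^{-2\nu/d}+k/n_0}{n_0}\Bigr\}
=o(1)\frac{\|h\|_2^2}{n_0}.
\]
This proves the lemma. \hfill$\square$

\subsection*{The Estimated Gram Matrix}

I use the norm universality theorem of Brailovskaya and van Handel (2024, Section 2). Let $S$
be a sum of independent, centered, self-adjoint $D\times D$ random matrices, each of norm at
most $M$. Let $\Gamma$ be an independent centered Gaussian matrix whose entries have the same
covariance as those of $S$. Put $\sigma^2=\|ES^2\|$ and
$\sigma_*^2=\sup_{|y|=|z|=1}E|y^*Sz|^2$. Then, with a universal constant $C$, for all
$t\ge0$,
\[
P\Bigl(\|S\|>\|\Gamma\|+C\bigl(\sigma_*t^{1/2}+M^{1/3}\sigma^{2/3}t^{2/3}+Mt\bigr)\Bigr)
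\le De^{-t}.\tag{A.4}
\]

\begin{description}
\item[Lemma A.1.] \emph{Suppose that Assumptions 2.2 and 2.3 hold and
$n/\log n\le k\le k_2$. Let $G_k=\Omega_k\Omega_k'$ and $p=\log(3J)$. There are a constant
$C_1$ and a random variable $\eta\ge0$ such that
\[
\tfrac12G_k-\eta I\preceq\hat G_k\preceq\tfrac32G_k+\eta I,\qquad
(E\eta^p)^{1/p}\le C_1\frac{\sqrt{Jk}+J}{n}.
\]}
\end{description}

\noindent PROOF: Drop the index $k$ and put $U_r=\hat\Omega_r-\Omega$. For a random matrix
or scalar $S$, write $[S]_p=(E\|S\|^p)^{1/p}$.

\emph{Step 1.} Let the columns of $O$ be an orthonormal basis of the row space of $\Omega$.
There are at most $J$ of them. For a unit vector $z$,
\[
z'(\hat G-G)z=z'U_1U_2'z+z'\Omega OO'(U_1+U_2)'z .
\]
The last term is at most $\frac12z'Gz+\frac12\|(U_1+U_2)O\|^2$ in absolute value. The matrix
inequalities therefore hold with
\[
\eta=\|U_1U_2'\|+\|U_1O\|^2+\|U_2O\|^2 .
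\]

\emph{Step 2.} I claim that for a fixed matrix $A$ with $j$ rows, and any $s\ge1$,
\[
[U_rA']_s\le C\|A\|\sqrt{\frac{J+j+s}{n}}
+\frac Cn\sup_x|A\phi(x)|\,\bigl(s+\log(J+j)\bigr)^2 .\tag{A.5}
\]
The matrix $U_rA'$ is a sum of independent centered matrices, one for each unit, with norms
at most $M=Cn^{-1}\sup_x|A\phi(x)|$. Its rows are independent. Since $f_w\le1/\kappa$ and
$\phi$ is orthonormal, the covariance matrix of all its entries is at most $v^2I$, where
$v^2=C\|A\|^2/n$.

Apply (A.4) to its self-adjoint dilation, for which $D=J+j$, $\sigma_*\le Cv$ and
$\sigma\le v\sqrt D$. Adding an independent centered Gaussian matrix to the Gaussian model of
$U_rA'$ turns it into a matrix with independent $N(0,v^2)$ entries. Jensen's inequality and
the standard bound for that matrix give $[\Gamma]_s\le Cv\sqrt{D+s}$. Also
$M^{1/3}\sigma^{2/3}t^{2/3}\le\sigma+Mt^2$. Integrating the tail bound over $t\ge\log D$
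proves (A.5).

\emph{Step 3.} We have $1\le p\le C\min(J,\log n)$ and $\log(J+k)\le C\log n$. Taking $A=O'$
and $A=I$ in (A.5) gives
\[
[U_rO]_{2p}^2\le C\Bigl(\frac Jn+\frac{k\log^4n}{n^2}\Bigr),\qquad
[U_2]_p\le C\sqrt{\frac{J+k}{n}} .\tag{A.6}
\]
For a cube $Q$ at resolution $k/2^d$, let $n_{wQ}$ count the units of level $w$ in the second
subsample that lie in $Q$. For $x\in Q$,
\[
|U_2\phi(x)|\le C\frac kn\Bigl(\max_wn_{wQ}\cdot\sum_wn_{wQ}\Bigr)^{1/2}+C\sqrt J .
\]
The counts are sums of independent indicators, there are polynomially many of them, and
$En_{wQ}\le Cn/k\le C\log n$. Chernoff's inequality and a union bound give
\[
\Bigl[\max_{w,Q}n_{wQ}\Bigr]_p\le C\log n,\qquad
\Bigl[\max_Q\sum_wn_{wQ}\Bigr]_p\le C\Bigl(\frac{nJ}k+\log n\Bigr).
\]
By the Cauchy--Schwarz inequality,
$[\sup_x|U_2\phi(x)|]_p\le C(\sqrt{Jk/n}+k/n)\log n$. Now condition on $U_2$ and apply (A.5)
to $U_1$ with $A=U_2$. Together with (A.6), this yields
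\[
[U_1U_2']_p\le C\frac{\sqrt{Jk}+J}{n}
+C\Bigl(\frac{\sqrt{Jk}}{n^{3/2}}+\frac k{n^2}\Bigr)\log^3n .
\]
Because $k\le k_2$, the ratio of $k/n^2$ to $\sqrt{Jk}/n$ is at most
$(n^2J)^{-2a/(1+4a)}$. Every term that carries a logarithm, here or in (A.6), is therefore at
most $C\sqrt{Jk}/n$. \hfill$\square$

\subsection*{Proof of Theorem 1}

\emph{Step 1 (A family of laws).} Fix a nonzero infinitely differentiable function $\varphi$
with compact support in $(0,1)^d$ and $|\varphi|\le1$, which changes sign under the reflection
$x_1\mapsto1-x_1$. Let $k$ be the $d$-th power of an integer, and partition $[0,1]^d$ into $k$
equal cubes. Let $\varphi_j$ be the copy of $\varphi$ on cube $j$, obtained by translating
and rescaling its argument. For $\xi\in\{-1,1\}^k$, put
\[
u_\xi=\sum_j\xi_j\varphi_j,\qquad \delta_1=c_0k^{-a},\qquad\delta_2=c_0k^{-b}.
\]
For $\tau\in\{-1,0,1\}^J$, consider
\[
f_0=1,\qquad f_w=1+\tau_w\delta_1u_\xi,\qquad \ell=\delta_2u_\xi .
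\]
Let $\DY\in\{-1,1\}$ have conditional mean $\ell(X)$ in group $0$ and zero in the other
groups. For a small constant $c_0$, all these laws belong to $\mathcal P$. By (2.1),
\[
\theta_w=-\tau_w\delta,\qquad\delta=\delta_1\delta_2\|\varphi\|_2^2\asymp k^{-\gamma},
\]
whatever $\xi$ is. Let $Q_\tau$ be the law of the data when $\xi$ is uniform.

\emph{Step 2 (Reversing signs).} Let $\tau'$ be obtained from $\tau$ by reversing the signs
on a set $S$ of levels. I claim that the total variation distance satisfies
\[
\TV(Q_\tau,Q_{\tau'})^2\le\frac8k\Bigl(n\delta_1^2\sum_{w\in S}\tau_w^2\Bigr)
\Bigl(n_0\delta_2^2+n\delta_1^2\sum_{w\notin S}\tau_w^2\Bigr).\tag{A.7}
\]
Each point has a mirror image within its cube. Represent the controls $X_i$ of a treated unit
by the member $X_i^\circ$ of the mirror pair that has the smaller first coordinate, together
with a sign $\sigma_i$ that equals $1$ when $X_i=X_i^\circ$. For an untreated unit, put
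$\sigma_i=\DY_i$. Let $\mathcal A$ consist of the $X_i^\circ$, the treated outcomes, and the
untreated controls. The law of $\mathcal A$ does not depend on $(\tau,\xi)$, and the units
fall in the cubes independently and uniformly.

Given $(\mathcal A,\xi)$, the signs are independent. A sign in cube $j$ has mean $\xi_jt_i$,
where $t_i$ depends only on $(\mathcal A,\tau)$. At level $w$ we have
$|t_i|\le|\tau_w|\delta_1$, and in group $0$ we have $|t_i|\le\delta_2$.

Let $Q^\circ$ be the law obtained when the levels in $S$ use an independent copy of $\xi$. It
is the same for $\tau$ and $\tau'$. Condition on $\mathcal A$, so that the cubes are
independent under both $Q_\tau$ and $Q^\circ$. Under $Q_\tau$, let $\pi_j$ be the posterior
mean of $\xi_j$ given the signs from the levels in $S$. Let $\pi_j'$ be its posterior mean
given the remaining signs, including those of group $0$. By Bayes' rule,
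\[
\frac{dQ_\tau}{dQ^\circ}=\prod_j(1+\pi_j\pi_j').
\]
Bounding the Kullback--Leibler divergence in each cube by the $\chi^2$ divergence shows that
the conditional divergence is at most $\sum_jE[\pi_j^2\mid\mathcal A]\,E[\pi_j'^2\mid\mathcal A]$.

By Pinsker's inequality, $E[\pi_j^2\mid\mathcal A]$ is at most twice the mutual information
between $\xi_j$ and the signs that define $\pi_j$. These signs are independent given $\xi_j$,
so the information is at most the sum of their separate informations, each of which is at
most $t_i^2$. The same applies to $\pi_j'$. The two resulting sums involve disjoint sets of
units, and each unit lies in cube $j$ with probability $1/k$. Averaging over $\mathcal A$
bounds $\KL(Q_\tau\|Q^\circ)$ by half of the right side of (A.7), and likewise for $\tau'$.
Pinsker's inequality and the triangle inequality give (A.7).

\emph{Step 3 (Two choices).} If $\TV(Q_\tau,Q_{\tau'})\le1/2$ and $\tau_w'=-\tau_w\ne0$, then
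\[
E_{Q_\tau}(\hat\theta_w-\theta_w)^2+E_{Q_{\tau'}}(\hat\theta_w-\theta_w)^2
\ge2\delta^2(1-\TV)\ge\delta^2 .\tag{A.8}
\]
First, let $k$ be the smallest $d$-th power that is at least $k_1$. Take
$\tau=(1,\dots,1)$ and $\tau'=-\tau$. The right side of (A.7) is
$8c_0^4nn_0Jk^{-1-2\gamma}\le8c_0^4$. For small $c_0$, averaging (A.8) over $w$ shows that
the maximal risk is at least $ck_1^{-\gamma}$.

Second, let $k$ be the smallest $d$-th power that is at least $\max(k_0,k_2)$. For
$\tau\in\{-1,1\}^J$ and $S=\{w\}$, the right side of (A.7) is at most
\[
8c_0^4\bigl(nn_0k^{-1-2\gamma}+n^2Jk^{-1-4a}\bigr)\le16c_0^4 .
\]
Averaging (A.8) over $\tau$ and $w$ shows that the maximal risk is at least
$c\max(k_0,k_2)^{-\gamma}$. The larger of the two bounds is $c\rho$.

\emph{Step 4 (The parametric term).} Take all densities uniform and $\ell=0$. At level $w$,
let $\DY\in\{-1,1\}$ be independent of $X$ with mean $\tau_wc_0/\sqrt n$, where
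$\tau\in\{-1,1\}^J$. Reversing one sign gives Kullback--Leibler divergence at most $Cc_0^2$.
The same averaging gives the lower bound $cn^{-1/2}$. \hfill$\square$

\subsection*{Proof of Theorem 2}

By (2.1) and (3.2), the error splits into low, middle and high resolutions. By (A.1), the
omitted resolutions $k>k_*$ contribute at most $C\rho$ to each coordinate.

\emph{Step 1 (Low resolutions).} Stack all resolutions $k\le k_-$ into $\Omega$ and
$\lambda$. Let $\Pi$ be the corresponding projection, and put $U=\hat\Omega-\Omega$. Then
\[
\hat\Omega\hat\lambda-\Omega\lambda
=U\lambda+\Omega(\hat\lambda-\lambda)+U(\hat\lambda-\lambda).
\]
Coordinate $w$ of the first term is the centered average of $\Pi\ell(X_i)$ over $I_w$. Since
$k_-\to\infty$, replacing $\Pi\ell$ by $\ell$ changes it by $o(n^{-1/2})$ in root mean square.
Coordinate $w$ of the second term is $\hat F(\Pi f_w)-\int\ell\,\Pi f_w$. By Lemma 1 and
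$\|\Pi f_w-f_w\|_2\to0$, it equals
\[
\frac1{n_0}\sum_{i\in I_0}\omega_w(X_i)\bigl(\DY_i-\ell(X_i)\bigr)
\]
up to $o(n_0^{-1/2})$ in root mean square. Since $U$ and $\hat\lambda$ are independent, each
coordinate of the third term has second moment at most
\[
\frac CnE|\hat\lambda-\lambda|^2\le\frac{Ck_-}{nn_0}\le C\rho^2+o(n^{-1}).
\]
For the last inequality, use $k_0/(nn_0)=k_0^{-2\gamma}$ if $k_*=k_0$. Otherwise use
$k_*/(nn_0J)\le\rho^2$, which follows from $k_*\le k_1$. Comparing with (2.2), we obtain
\[
\|\tilde\theta-\theta-\bar\psi\|_J\le C\rho+o(n^{-1/2})
+\sum_{k_-<k\le k_*}\|\hat\mu_k-\Omega_k\lambda_k\|_J .\tag{A.9}
\]
If $k_*=k_0$, the sum is empty and the theorem follows. Assume from now on that $k_*>k_0$, so
that $k_*=\min(k_1,k_2)$.

\emph{Step 2 (One middle resolution).} Fix $k\in(k_-,k_*]$ and drop the index. Lemma A.1
applies. Take $C_*\ge2eC_1$. Then $E\eta\le t$, and Markov's inequality gives
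$P(\eta>t/2)\le e^{-p}=1/(3J)$.

If $\eta\le t/2$, every unit vector $z$ in the range of $\hat H$ has $z'Gz>t/3$. On that event
the rank of $\hat H$ is at most $3\,\mathrm{tr}(G)/t$. Without any condition on $\eta$, every
unit vector $z$ in the range of $I-\hat H$ has $z'Gz\le2(t+\eta)$. With (A.1), these facts
give
\[
E\,\mathrm{rank}(\hat H)\le CJk^{-2a}/t+1,\qquad E\|(I-\hat H)\Omega\|^2\le4t .\tag{A.10}
\]
Put $U_3=\hat\Omega_3-\Omega$ and decompose
\[
\hat\mu-\Omega\lambda=-(I-\hat H)\Omega\lambda+\hat H\Omega(\hat\lambda-\lambda)
+\hat HU_3\hat\lambda .
\]
The expected squared norm of the first term is at most $Ctk^{-2b}$. That of the second is at
most $CJk^{-2a}/n_0$, by Lemma 1 applied to each row of $\Omega$.

For the third term, note that $\hat H$, $U_3$ and $\hat\lambda$ are independent. Given
$(\hat H,\hat\lambda)$, the coordinates of $U_3\hat\lambda$ are independent and centered, with
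variances at most $C|\hat\lambda|^2/n$. Also $E|\hat\lambda|^2\le C(k^{-2b}+k/n_0)$. Hence
\[
E|\hat HU_3\hat\lambda|^2\le\frac Cn\Bigl(k^{-2b}+\frac k{n_0}\Bigr)E\,\mathrm{rank}(\hat H)
\le\frac{CJk^{-2b}}n+\frac{Ck}{nn_0}\Bigl(\frac{Jk^{-2a}}t+1\Bigr).
\]
Add the three bounds, divide by $J$, and substitute the value of $t$. This gives
\[
\|\hat\mu_k-\Omega_k\lambda_k\|_J^2\le C\Bigl\{\frac{k^{-2a}+k^{-2b}}n
+\frac{k^{1/2-2b}}{n\sqrt J}+\frac{k^{1/2-\gamma}}{\sqrt{nn_0J}}+\frac k{nn_0J}\Bigr\}.
\tag{A.11}
\]

\emph{Step 3 (Summation).} Sum the square roots of the four terms in (A.11) over the
geometric sequence of resolutions in $(k_-,k_*]$. The first term contributes $o(n^{-1/2})$,
because $k_-\to\infty$. The third and fourth terms increase geometrically, because
$\gamma<1/2$. At $k=k_*\le k_1$ both are at most $\rho^2$, so they contribute at most $C\rho$.

The second term is at most $\rho^2$ at $k=k_*\le k_2$. If $b<1/4$, it increases geometrically
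and contributes at most $C\rho$. If $b>1/4$, it decreases geometrically and contributes
$o(n^{-1/2})$. If $b=1/4$, it is constant. There are at most $1+\log_2J$ middle resolutions,
so it then contributes at most
\[
Cn^{-1/2}J^{-1/4}(1+\log_2J)\le Cn^{-1/2}.\tag{A.12}
\]
Since $\|\bar\psi\|_J\le Cn^{-1/2}$, the theorem follows from (A.9). \hfill$\square$

\subsection*{Proof of Theorem 3}

If $\sqrt n\rho\to0$, every contribution to (A.9) other than (A.12) is $o(n^{-1/2})$. The term
(A.12) occurs only when $b=1/4$ and $k_*\le k_2$. In that case
$J^{-1/4}\le\sqrt n\rho\to0$, so its left side is also $o(n^{-1/2})$. This proves the first
claim.

By Bernstein's inequality, a union bound and H\"older continuity, the histogram estimates of
$\ell$ and $\omega_w$ converge in probability, uniformly in $x$ and $w$. Since the outcomes
are bounded, $\hat\Sigma_w/\Sigma_w\to1$ in probability, uniformly in $w$. The Berry--Esseen
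theorem applied to (2.2) shows that $\sqrt n\,\bar\psi_w/\Sigma_w^{1/2}$ is asymptotically
standard normal, uniformly in $w$. For any $\epsilon>0$, Chebyshev's inequality then bounds
the supremum for level $w$ in the theorem by
\[
o(1)+C\epsilon+C\epsilon^{-2}\,nE(\tilde\theta_w-\theta_w-\bar\psi_w)^2,
\]
where $C$ may also depend on the lower bound for $\Sigma_w$. Average over $w$, let
$n\to\infty$, and then let $\epsilon\to0$. \hfill$\square$

\subsection*{Proof of Theorem 4}

\emph{Part (i).} For the upper bounds, run Algorithm 1 with both $k_-$ and $k_*$ replaced by
$k_0$. This estimator is level-by-level. Step 1 of the proof of Theorem 2 holds coordinate by
coordinate, and gives root mean squared error at most $C(n^{-1/2}+k_0^{-\gamma})$.

For the lower bounds, use the family in the proof of Theorem 1, with $k$ the smallest $d$-th
power that is at least $k_0$. Let $e_w$ be the $w$-th unit vector. By (A.7),
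$\TV(Q_{e_w},Q_{-e_w})^2\le8c_0^4$, and (A.8) gives the bound $ck_0^{-\gamma}$ for level $w$.
Groups $0$ and $w$ have the same joint law under $Q_{\pm(1,\dots,1)}$ as under $Q_{\pm e_w}$.
For a level-by-level estimator, (A.8) therefore holds at every $w$ for the single pair
$\tau=\pm(1,\dots,1)$, and we may average over $w$. The term $n^{-1/2}$ follows from Step 4
of that proof.

\emph{Part (ii).} Let $k$ be the smallest $d$-th power that is at least
$n_0^{2/(1+2\bar\gamma)}$, so that $k\ge n_0$. Put $\delta_1=c_0k^{-\max(\nu,\alpha)/d}$ and
$\delta_2=c_0k^{-b}$. Let every treated group have uniform controls and outcomes that are
independent fair signs. In the untreated group, let $\DY\in\{-1,1\}$ and
\[
f_0=1+\delta_1u_\xi,\qquad \ell=\pm\,\delta_2u_\xi/f_0 .
\]
On each cube, $\ell/\delta_2$ and $(1/f_0-1)/\delta_1$ are rescaled copies of compactly
supported functions whose derivatives of each fixed order are bounded uniformly in
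$\delta_1\le1/2$. The laws thus belong to $\mathcal P$ for a small $c_0\le1/4$. Since
$\int u_\xi=0$, every level has
\[
\theta_w=\pm\,\delta_1\delta_2\int u_\xi^2/f_0,\qquad |\theta_w|\ge ck^{-\bar\gamma}.
\]
It remains to show that the two mixtures over $\xi$ are close.

An untreated observation $(x,y)$ has density
$\{1+u_\xi(x)(\delta_1\pm y\delta_2)\}/2$. Represent $X_i$ by $(X_i^\circ,\sigma_i)$ as before,
and condition on all pairs $(X_i^\circ,\DY_i)$. Their law is the same under both mixtures.
Given $\xi$, the signs are independent, and a sign in cube $j$ has mean $\xi_jt_i^\pm$, where
$t_i^\pm=\varphi_j(X_i^\circ)(\delta_1\pm\DY_i\delta_2)$. In a cube with $r$ untreated units,
the mixture densities of the signs, relative to the uniform law, are
\[
L_\pm=\sum_{|S|\text{ even}}\ \prod_{i\in S}\sigma_it_i^\pm\ \ge\ 2^{-r},
\]
where $S$ ranges over subsets of those units.

We have $|t_i^\pm|\le2\max(\delta_1,\delta_2)\le1/2$. Moreover
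$|t_i^+-t_i^-|\le2\delta_2$ and $|t_i^++t_i^-|\le2\delta_1$, and negating every $t_i^-$
leaves even products unchanged. Telescoping gives, for even $|S|\ge2$,
\[
\Bigl|\prod_{i\in S}t_i^+-\prod_{i\in S}t_i^-\Bigr|\le4|S|\delta_1\delta_2 .
\]
By orthogonality of the products $\prod_{i\in S}\sigma_i$, the $\chi^2$ divergence in the cube
is at most $32\cdot4^rr(r-1)\delta_1^2\delta_2^2$. The count $r$ is binomial with parameters
$(n_0,1/k)$ and $k\ge n_0$, so $E[4^rr(r-1)]\le C(n_0/k)^2$. Summing over the cubes bounds the
Kullback--Leibler divergence between the mixtures by
\[
Cn_0^2\delta_1^2\delta_2^2/k\le Cc_0^4 .
\]
For small $c_0$, Pinsker's inequality and the argument in (A.8) give the lower bound
$ck^{-\bar\gamma}$. \hfill$\square$

\end{document}
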